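# Sparse Decomposition on Overcomplete Fourier Dictionaries: Rational Flats Govern Uniqueness up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the noiseless sparse decomposition of $D$-dimensional signals on separable Fourier atoms with rational frequencies, that is, on overcomplete DFT dictionaries of any resolution. We define the *load* of a support as the largest ratio, over rational lines, planes and higher flats of the frequency torus, between the number of its points on the flat and the dimension spanned by the atoms of that flat. If the load is below a constant depending only on $D$, every decomposition with this support is the unique sparsest one, and a matrix pencil computes it. If the load exceeds $1/2$, some amplitudes give a decomposition that is not the unique sparsest one on a sufficiently fine grid. The guarantee allows a number of atoms proportional to the number of samples, without separation, genericity or randomness. For 2D dictionaries $\mathbf A,\mathbf B$ with coprime grid sizes, we also prove uniqueness on the grid below $\mathrm{spark}(\mathbf A)\,\mathrm{spark}(\mathbf B)/4$ atoms, provided that no row or column holds more than a quarter of the corresponding spark.

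**Index Terms**— Sparse Decomposition, Separable Dictionaries, Harmonic Retrieval, Multivariate Vandermonde Matrices, Torsion Points.

## 1. INTRODUCTION

Consider a signal $X$ with $N=n_1\cdots n_D$ samples, indexed by the window $[\mathbf n]=\{u\in\mathbb Z^D:0\le u_i<n_i\}$. Each point $z$ of $\mathbb T=(\mathbb C\setminus\{0\})^D$ gives a separable atom $\varphi_{\mathbf n}(z)=(z^u)_{u\in[\mathbf n]}$, where $z^u=z_1^{u_1}\cdots z_D^{u_D}$. A decomposition of $X$ with finite support $E$ is an expression

$$X=\sum_{z\in E}S(z)\,\varphi_{\mathbf n}(z),\qquad S(z)\neq0. \tag{1}$$

The overcomplete Fourier dictionary takes $z$ from a grid $\Gamma=\{z:z_i^{m_i}=1\text{ for all }i\}$ with $m_i>n_i$. The points of all these grids are the *torsion points*: those with $z_i=e^{2\pi\mathrm i\theta_i}$ and rational frequencies $\theta_i$. For $D=2$, the model on $\Gamma$ reads

$$\mathbf X=\mathbf A\mathbf S\mathbf B^T, \tag{2}$$

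where $\mathbf A$ and $\mathbf B$ consist of the first $n_1$ and $n_2$ rows of the DFT matrices of sizes $m_1$ and $m_2$. Their sparks (smallest numbers of dependent columns) are $\sigma_1=n_1+1$ and $\sigma_2=n_2+1$. We ask:

1. For which supports is (1) the only sparsest decomposition, whatever the amplitudes?
2. Can it then be computed at a cost that does not depend on the grid?

Ghaffari, Babaie-Zadeh and Jutten [1] raised the uniqueness and computation problems for separable dictionaries, with Fourier atoms as their example. The spark of $\mathbf B\otimes\mathbf A$ certifies only fewer than $\min(\sigma_1,\sigma_2)/2$ atoms [1, 2]. The 2D theorem of [1] allows nearly $\sigma_1\sigma_2/4$ atoms, but confines them to fewer than $\sigma_1/2$ rows and $\sigma_2/2$ columns. Their experiments, with random dictionaries, reached about the same number for scattered supports. This suggests that the small spark is due to a few concentrated patterns.

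For suitable random factors, bounding the nonzeros in each row and column does permit recovery [3]. For Fourier factors it does not: when $m_1=m_2$, any $n_1+n_2$ diagonal atoms are dependent. In harmonic retrieval, the guarantee valid for all supports has order $n_1+\dots+n_D$ [4]. Guarantees of order $N$ assume either generic frequencies [5], which says nothing about a given grid, or well separated ones [6, 7].

The closest deterministic results concern product expansion of Reed–Solomon codes. Bafna and Vyas treat two subgroups of coprime orders in a prime field (see [8, Sec. 1.5]). Gay and Jeronimo [8] and Chen et al. [9] treat norm-one grids of any dimension in characteristic two. In our terms, these works keep $m_i/n_i$ bounded and choose special grids, on which only coordinate directions matter. Here we treat all complex Fourier grids at once, including equal and dyadic sizes, with constants independent of the overcompleteness.

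A *flat* (or torsion coset) is a set

$$C=\{z\in\mathbb T: z^u=\xi^u\text{ for all }u\in\Lambda\},$$

where $\xi$ is a torsion point and $\Lambda\subset\mathbb Z^D$ is a subgroup with $\mathbb Z^D/\Lambda$ torsion-free. Its real frequencies form a rational affine subspace modulo 1. Single torsion points and $\mathbb T$ itself are flats. For $V\subset\mathbb T$, let $r_{\mathbf n}(V)$ be the dimension spanned by the atoms of $V$. For a flat, this is the number of classes modulo $\Lambda$ that meet $[\mathbf n]$. For instance, the line $a\theta_1+b\theta_2\equiv\text{const}$, with $a,b$ coprime, has

$$r_{\mathbf n}(C)=n_1n_2-(n_1-|a|)_+(n_2-|b|)_+\le |a|n_2+|b|n_1. \tag{3}$$

The *load* of a finite set $E$ is the counting quantity

$$\lambda_{\mathbf n}(E)=\max_{C\text{ flat},\ \dim C\ge1}\frac{|E\cap C|}{r_{\mathbf n}(C)}. \tag{4}$$

Our main result (Theorem 3) concerns supports made of torsion points. For these, $\lambda_{\mathbf n}(E)\le c_D$ is sufficient, and $\lambda_{\mathbf n}(E)\le1/2$ is necessary, for uniqueness with all amplitudes on all grids. It rests on a min–max formula, up to a constant, for the rank of any set of such atoms (Theorem 1). For coprime 2D grids we reach the number $\sigma_1\sigma_2/4$ of [1] under row and column conditions alone (Theorem 5).

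The arithmetic part of the proof adapts the methods of Beukers and Smyth [10], Amoroso and Viada [11] and Martínez [12]. Martínez bounds the torsion cosets of a variety in terms of the degree of its equations. We need a bound in terms of its rank, which can be far smaller, and we turn that bound into exact linear independence with a theorem of Lovitz and Petrov [13]. Passing to a polynomial closure of the support is also a step in [8, 9]. The explicit 2D constants use Reider's method [14].

Section 2 proves the uniqueness results, Section 3 gives the algorithm, and Section 4 discusses examples.

## 2. UNIQUENESS

### 2.1. Counting polynomials

The number $r_{\mathbf n}(V)$ is also the dimension of the space of functions on $V$ spanned by the monomials $z^u$, $u\in[\mathbf n]$.

**Lemma 1.** *If $n_i\le J_id_i$ with integers $J_i$, then $r_{\mathbf n}(V)\le J_1\cdots J_D\,r_{\mathbf d}(V)$.*

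*Proof.* The window $[\mathbf n]$ is covered by $J_1\cdots J_D$ translates of $[\mathbf d]$. The monomials of each translate span a space of dimension $r_{\mathbf d}(V)$ on $V$. ∎

Below, closed sets and components refer to the Zariski topology of $\mathbb T$. Flats are irreducible, and torsion points are dense in them. If $V$ has pure dimension $p$, then $\deg V$ is the number of its points on a general affine subspace of codimension $p$. We call such a $V$ *$\delta$-bounded* if it is a union of irreducible components of the common zero set of some polynomials of total degree at most $\delta$.

Let $h(V,\nu)$ be the dimension of the space of functions on $V$ given by polynomials of total degree at most $\nu$. Chardin [15] proved that, in pure dimension $p$,

$$h(V,\nu)\le\binom{\nu+p}{p}\deg V. \tag{5}$$

We need a matching lower bound, and start from a classical property of Bézoutians.

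**Lemma 2.** *Let $P$ be a finite set of isolated common zeros of $f_1,\dots,f_q\in\mathbb C[x_1,\dots,x_q]$. Write*

$$f_i(x)-f_i(x')=\sum_j g_{ij}(x,x')(x_j-x'_j),\qquad\Delta=\det(g_{ij}),$$

*with polynomials $g_{ij}$. Then the monomials in $x'$ that occur in $\Delta$ span all functions on $P$.*

*Proof.* Let $Q_e$ be the local ring at $e\in P$ modulo $(f_1,\dots,f_q)$. For $e'\in P$, Cramer's rule puts every $(x_j-e'_j)\Delta(x,e')$ in $(f_1,\dots,f_q)$. Thus $\Delta(x,e')=0$ in $Q_e$ when $e'\ne e$. Wiebe's lemma [16, Sec. 2.3] states that if $f_i=\sum_j a_{ij}(x_j-e_j)$ at an isolated zero $e$, then $\det(a_{ij})\neq0$ in $Q_e$. Hence $\Delta(x,e)\ne0$ in $Q_e$, and the polynomials $\Delta(x,e)$, $e\in P$, are linearly independent.

If weights $R(e)$ annihilate all the monomials in question, then $\sum_eR(e)\Delta(x,e)=0$, so $R=0$. ∎

The next lemma is a version, for a union of two sets, of a bound of Chardin and Philippon [17].

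**Lemma 3.** *Let $V=V_1\cup V_2$, where $V_1,V_2$ are $\delta$-bounded of pure dimension $p$ and may coincide. Put $\mu=2D\delta$. For $\nu\ge\mu$,*

$$h(V,\nu)\ge\binom{\nu-\mu+p}{p}\deg V.$$

*Proof.* The case $p=D$ is immediate, so let $q=D-p\ge1$. Take a general affine subspace $L$ of dimension $q$. It avoids the intersections of $V_i$ with the other components of the zero set defining $V_i$. Thus the points of $P_i=V_i\cap L$ are isolated zeros of these equations on $L$, and also of $q$ general linear combinations of them. By Lemma 2, with divided differences as the $g_{ij}$, polynomials of degree at most $q(\delta-1)$ interpolate every function on $P_i$.

For each $e\in P_1\cup P_2$ and each $i$, some polynomial of degree at most $q(\delta-1)+1$ vanishes on $P_i\setminus\{e\}$ but not at $e$. This is clear if $e\in P_i$. Otherwise take $1-lg$, where the affine function $l$ vanishes at $e$ and nowhere on $P_i$, and $g$ interpolates $1/l$ on $P_i$. Multiplying the two polynomials shows that degree $\mu$ suffices for interpolation on $V\cap L$.

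Now let $L$ run through the general fibres of a general linear map $\ell:\mathbb C^D\to\mathbb C^p$. There are only finitely many sets of monomials of degree at most $\mu$. So one such set $g_1,\dots,g_{\deg V}$ is independent on $V\cap\ell^{-1}(y)$ for a Zariski dense set of $y$. If $\sum_j g_j\cdot(F_j\circ\ell)$ vanishes on $V$, the polynomials $F_j$ vanish on this dense set and are zero. Allowing $\deg F_j\le\nu-\mu$ gives the bound. ∎

### 2.2. The rank of a set of Fourier atoms

Field automorphisms $\tau$ of $\mathbb C$ act on $\mathbb T$ coordinatewise. Let $[2]$ be the squaring map of $\mathbb T$. A *relative* of $V$ is a set of the form

$$\xi\cdot\tau V\qquad\text{or}\qquad[2]^{-1}(\xi\cdot\tau V),$$

with $\xi$ a torsion point. The map $[2]$ is an unramified covering of $\mathbb T$, and it extends to a finite map of $\mathbb P^D$ given by quadrics. Hence, if $V$ is $\delta$-bounded of pure dimension $p$, its relatives are $2\delta$-bounded of pure dimension $p$. Their degrees are $\deg V$ and $2^{D-p}\deg V$, respectively.

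The following lemma is the Galois argument of [10, 12].

**Lemma 4.** *Let $V$ be closed, irreducible, of dimension $p\ge1$, and not a flat. Its torsion points are covered by at most $2^{D+1}$ relatives, none of which contains $V$.*

*Proof.* We may assume that $V$ has a torsion point. The stabilizer $\{g:gV=V\}$ is the kernel of a surjective monomial map $\psi$ onto a torus of dimension at most $D$. The image $\psi V$ is closed and irreducible, and has trivial stabilizer. It is not a point, since $V$ is not a flat. Moreover $V=\psi^{-1}(\psi V)$, and relatives of $\psi V$ pull back to relatives of $V$. We may therefore assume that the stabilizer is trivial.

If some $\tau$ fixes all roots of unity and moves $V$, the relative $\tau V$ suffices. Otherwise the field of definition of $V$, which is finitely generated, lies in a cyclotomic field.

For $b\ge1$, let $F_b$ be the field generated by the roots of unity of odd order and a primitive $2^b$-th root $\zeta_b$. Take the least $a\geq1$ such that some torsion translate of $V$ is defined over $F_a$. The statement is invariant under torsion translations, so we replace $V$ by this translate. For $b\ge2$, choose $\tau_b$ fixing $F_{b-1}$ with $\tau_b\zeta_b=-\zeta_b$.

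Let $e\in V$ be a torsion point, and let $b\ge1$ be least such that its order divides $2^b$ times an odd number. Below, $\eta$ denotes an element of $\{\pm1\}^D$.

*Case $b>a$.* We have $\tau_bV=V$ and $\tau_be=\eta e$ with $\eta\ne1$. So $e\in\eta V$, and $\eta V\neq V$.

*Case $b\le a$, $a\ge2$.* We have $\tau_ae=\eta e$, so $e\in\eta\,\tau_aV$. Suppose that $\eta\,\tau_aV=V$. Choose $\xi\in\{1,\zeta_a\}^D$ with $\tau_a\xi=\eta\xi$. Then $\xi V$ is defined over $F_a$ and fixed by $\tau_a$, so it is defined over $F_{a-1}$. This contradicts the choice of $a$.

*Case $b=a=1$.* Fix an automorphism $\tau$ that squares every root of unity of odd order. Then $\tau e=\eta e^2$, so $e\in V'=[2]^{-1}(\eta\,\tau V)$. If $V'$ contained $V$, it would contain the $2^D$ distinct translates of $V$ by $\{\pm1\}^D$. This is impossible, since $\deg V'=2^{D-p}\deg V$.

For a given $V$, only the first case and one of the other two can occur. Each uses at most $2^D$ relatives. ∎

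Put $K_0=2^{2D+5}D^2$. The second step of the next proof is the descent of [11].

**Lemma 5.** *Let $Z\subset\mathbb T$ be the zero set of polynomials of degree at most $\delta$. Let $V\subset Z$ be closed and irreducible, and not contained in any flat that lies in $Z$. Then some polynomial of degree at most $K_0^D\delta$ vanishes at all torsion points of $V$, but not identically on $V$.*

*Proof.* We first show the following claim. If $W$ is irreducible, $\delta'$-bounded, of positive dimension and not a flat, then some polynomial of degree at most $K_0\delta'$ vanishes on its torsion points but not on $W$.

Let $W'$ be one of the relatives given by Lemma 4. Then

$$\deg(W\cup W')=\deg W+\deg W'\ge(1+2^{-D})\deg W'.$$

Set $\mu=4D\delta'$ and $\nu=2^{D+2}D\mu$. Lemma 3 and (5) give

$$\frac{h(W\cup W',\nu)}{h(W',\nu)}\ge(1+2^{-D})\Big(1-\frac{D\mu}{\nu}\Big)>1.$$

So a polynomial of degree at most $\nu$ vanishes on $W'$ but not on $W$. The product of these polynomials over the relatives proves the claim.

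If $V$ is a point, it is not torsion, and the constant 1 proves the lemma. Let $\dim V\ge1$, and suppose that the lemma fails. Let $Z_j$ be the zero set of all polynomials of degree at most $K_0^j\delta$ that vanish on $V$. Then $Z\supset Z_0\supset Z_1\supset\dots\supset V$.

For $j<D$, let $W$ be a component of $Z_j$ containing $V$. It is not a flat. The polynomial that the claim gives for $W$ vanishes on the torsion points of $V$, and hence on $V$ by our supposition. Thus $W\not\subset Z_{j+1}$. The largest dimension of a component containing $V$ therefore drops at each of $D$ steps, contradicting $\dim V\geq1$. ∎

**Theorem 1 (Rank).** *There is an integer $K$, depending only on $D$, such that for every window $\mathbf d$ and every finite set $E$ of torsion points,*

$$r_{\mathbf d}(E)\le\min_{\mathcal C}\sum_{C\in\mathcal C}r_{\mathbf d}(C)\le K\,r_{\mathbf d}(E).$$

*The minimum is over all covers $\mathcal C$ of $E$ by flats, single points included.*

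*Proof.* The first inequality is subadditivity of rank. For the second, let $Y$ be the zero set of all polynomials with exponents in $[\mathbf d]$ that vanish on $E$. Then $r_{\mathbf d}(Y)=r_{\mathbf d}(E)$. We take for $\mathcal C$ the maximal flats contained in $Y$, which cover $E$.

*Making the window a cube.* Put $M=d_1\cdots d_D$, $\mathbf M=(M,\dots,M)$, $w_i=M/d_i$ and $w=w_1\cdots w_D$. Let $\pi(z)=(z_1^{w_1},\dots,z_D^{w_D})$. A polynomial with exponents in $[\mathbf M]$ can be written uniquely as

$$\sum_{0\le v_i<w_i}z^vf_v(\pi z),$$

where each $f_v$ has exponents in $[\mathbf d]$. The $z^v$ are distinct characters of $\ker\pi$. So the polynomial vanishes on $\pi^{-1}V$ exactly when every $f_v$ vanishes on $V$. Hence

$$r_{\mathbf M}(\pi^{-1}V)=w\,r_{\mathbf d}(V)\qquad\text{for every }V\subset\mathbb T. \tag{6}$$

The set $Z=\pi^{-1}Y$ is defined by polynomials of degree at most $\delta=DM$.

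*The weight of $Z$.* Give an irreducible set $V$ the weight $\omega(V)=\delta^{\dim V}\deg V$. Let $Z^{(p)}$ be the union of the $p$-dimensional components of $Z$. Since $\binom{D\delta+p}{p}\ge\delta^p$, Lemmas 3 and 1 give

$$\delta^p\deg Z^{(p)}\le h(Z^{(p)},3D\delta)\le(4D^2)^D\,r_{\mathbf M}(Z).$$

The components of $Z$ thus have total weight at most $(D+1)(4D^2)^Dr_{\mathbf M}(Z)$.

*Cutting down to flats.* Start with the family of these components. In one round, take every member $V$ that is not contained in a flat lying in $Z$, and replace it by the components of $V\cap\{f=0\}$, with $f$ from Lemma 5. The family still covers the torsion points of $Z$. The new members have dimension $\dim V-1$. By Bézout's theorem, their total weight is at most $K_0^D\omega(V)$.

After $D+1$ rounds, every member is contained in a flat lying in $Z$. Let $\tilde C$ be a maximal flat of $Z$. It is irreducible and its torsion points are dense, so it lies in one member of the final family. By maximality, it equals that member. Also $r_{\mathbf M}(\tilde C)\le h(\tilde C,\delta)\le2^D\omega(\tilde C)$ by (5). Therefore

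$$\sum_{\tilde C}r_{\mathbf M}(\tilde C)\le K\,r_{\mathbf M}(Z),\qquad K=(D+1)(8D^2)^DK_0^{D(D+1)}. \tag{7}$$

*Returning to $Y$.* For $C\in\mathcal C$, each component of $\pi^{-1}C$ is a flat that maps onto $C$. It is maximal in $Z$, because $\pi$ maps flats to flats of the same dimension. Different $C$ give different components. By (6) and (7),

$$w\sum_{C\in\mathcal C}r_{\mathbf d}(C)\le\sum_{\tilde C}r_{\mathbf M}(\tilde C)\le Kw\,r_{\mathbf d}(Y).\qquad\blacksquare$$

### 2.3. Independence and uniqueness

Theorem 1 loses a factor $K$, whereas independence is an exact statement. We remove this loss by showing that a minimal dependent set loses more than a factor $K$ of its rank on a smaller window.

We use the following case of the splitting theorem [13, Thm. 4]. Suppose that nonzero product tensors form a minimal dependent set, and that their $j$-th factors span a space of dimension $\rho_j$. Then the tensors span a space of dimension greater than $\sum_j(\rho_j-1)$.

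The coordinate lines through a torsion point are flats. Hence every nonempty finite set $E$ of torsion points satisfies

$$\lambda_{\mathbf n}(E)\ge1/n_i\qquad(1\le i\le D). \tag{8}$$

**Theorem 2 (Independence).** *There is $\gamma_D\in(0,1)$, depending only on $D$, such that the atoms of any finite set $E$ of torsion points with $\lambda_{\mathbf n}(E)\le\gamma_D$ are linearly independent.*

*Proof.* Put $J=2K$ and $\gamma_D=(J+1)^{-D}$. Passing to a subset does not increase the load, so suppose that $E$ is a minimal dependent set. Let $d_i=\lceil n_i/J\rceil$ and $\rho=r_{\mathbf d}(E)$. By (8), every $d_i\ge2$. Distinct points then have non-proportional atoms $\varphi_{\mathbf d}$, so $\rho\ge2$.

Write $n_i-1=J(d_i-1)+(d_i'-1)$ with $d'_i\ge1$. The entries of the tensor

$$\varphi_{\mathbf d}(z)^{\otimes J}\otimes\varphi_{\mathbf d'}(z)$$

are exactly the $z^u$ with $u\in[\mathbf n]$, with repetitions. For $z\in E$, these tensors thus form a minimal dependent set. The splitting theorem gives

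$$|E|>J(\rho-1)\ge K\rho.$$

On the other hand, every flat satisfies $|E\cap C|\le r_{\mathbf d}(C)$. This is trivial for a point. In positive dimension it follows from $|E\cap C|\le\gamma_Dr_{\mathbf n}(C)\le\gamma_DJ^Dr_{\mathbf d}(C)$. Summing over the cover of Theorem 1 gives $|E|\le K\rho$, a contradiction. ∎

Conversely, a load greater than 1 forces dependence by definition.

**Theorem 3 (Uniqueness).** *Let $E$ be a nonempty finite set of torsion points, and put $c_D=3^{-D}\gamma_D$.*

*(a) If $\lambda_{\mathbf n}(E)\le c_D$, every decomposition (1) with support $E$ is the unique sparsest decomposition of its signal. This holds even when competitors may use arbitrary points of $\mathbb T$.*

*(b) If $\lambda_{\mathbf n}(E)>1/2$, some signal decomposed with support $E$ has a different decomposition on at most $|E|$ torsion points.*

*Proof.* (a) By (8), every $n_i\ge2$. Put $d_i=\lfloor n_i/2\rfloor$ and $k=|E|$. Lemma 1 gives $\lambda_{\mathbf d}(E)\le3^D\lambda_{\mathbf n}(E)\le\gamma_D$. So the matrix $\boldsymbol\Phi$ with columns $\varphi_{\mathbf d}(z)$, $z\in E$, has rank $k$. With $\mathbf e_i$ the unit vectors, form

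$$\mathbf H_0=\big(X(u+v)\big)_{u,v\in[\mathbf d]},\qquad\mathbf H_i=\big(X(u+v+\mathbf e_i)\big)_{u,v\in[\mathbf d]}. \tag{9}$$

All these samples lie in $[\mathbf n]$, and

$$\mathbf H_0=\boldsymbol\Phi\,\mathrm{diag}(S(z))\,\boldsymbol\Phi^T,\qquad\mathbf H_i=\boldsymbol\Phi\,\mathrm{diag}(z_iS(z))\,\boldsymbol\Phi^T.$$

Thus $\mathbf H_0$ has rank $k$. Choose an invertible $k\times k$ submatrix $\hat{\mathbf H}_0$, with row set $I$, and let $\hat{\mathbf H}_i$ be the submatrix of $\mathbf H_i$ in the same position. The rows $I$ of $\boldsymbol\Phi$ form an invertible matrix $\boldsymbol\Phi_I$, and

$$\hat{\mathbf H}_i\hat{\mathbf H}_0^{-1}=\boldsymbol\Phi_I\,\mathrm{diag}(z_i)\,\boldsymbol\Phi_I^{-1}. \tag{10}$$

So $E$ is the set of joint eigenvalues of these $D$ matrices.

Any decomposition of $X$ factors the matrices (9) in the same way, so it has at least $k$ atoms. If it has exactly $k$, the square factors of $\hat{\mathbf H}_0$ are invertible, and (10) holds for it too. Its support is then $E$, and independence determines its amplitudes.

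(b) If the atoms of $E$ are dependent, any decomposition on $E$ can be shortened. Assume that they are independent. Take a flat $C$ of positive dimension such that $F=E\cap C$ and $r=r_{\mathbf n}(C)$ satisfy $2|F|\ge r+1$. Put $q=r+1-|F|$, so that $1\le q\le|F|$.

For each $e\in F$, consider the tuples in $C^q$ whose atoms complete those of $F\setminus\{e\}$ to a basis of the span of $C$. They form a nonempty open set. By irreducibility and density, some tuple $F'$ of torsion points outside $E$ lies in all these sets.

The $r+1$ atoms of $F\cup F'$ satisfy a linear relation, whose coefficient at every $e\in F$ is nonzero. Use these coefficients as amplitudes on $F$, and any nonzero amplitudes on $E\setminus F$. The relation then replaces $F$ by at most $q\le|F|$ other points. ∎

### 2.4. Explicit constants for 2D signals

The constant obtained above is very small: $\gamma_D=2^{-O(D^4)}$. For $D=2$ a second argument gives usable values. Write $z=(x,y)$. By a *relation* we mean a nonzero finitely supported function $R$ with $\sum_zR(z)\varphi_{\mathbf n}(z)=0$. The next lemma is Reider's argument [14] on $\mathbb P^1\times\mathbb P^1$.

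**Lemma 6.** *Let $E$ be the support of a relation, with $|E|<\sigma_1\sigma_2/2$. There are integers $0\le s<\sigma_1/2$ and $0\le t<\sigma_2/2$, not both zero, such that a nonzero polynomial of bidegree at most $(s,t)$ vanishes on $E$, and*

$$|E|\ge s\sigma_2+t\sigma_1-2st>\tfrac12(s\sigma_2+t\sigma_1). \tag{11}$$

*Proof.* We use two theorems about a smooth complex projective surface with canonical bundle $\mathcal K$.

* *Serre construction* [18, Thm. 5.1.1]. Suppose that every section of $\mathcal K\otimes\mathcal L$ that vanishes at all but one point of $E$ vanishes on $E$. Then there is a rank two vector bundle $\mathcal F$ with an exact sequence $0\to\mathcal O\to\mathcal F\to\mathcal L\otimes\mathcal I_E\to0$.
* *Bogomolov's theorem* [19, Sec. 4]. If a rank two bundle has Chern classes with $c_1(\mathcal F)^2>4c_2(\mathcal F)$, there is an exact sequence $0\to\mathcal M\to\mathcal F\to\mathcal N\otimes\mathcal I_W\to0$. Here $W$ is a finite scheme and $\mathcal M,\mathcal N$ are line bundles. The class $\mathcal M-\mathcal N$ has positive square and positive intersection with every ample class.

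On $\mathbb P^1\times\mathbb P^1$, take $\mathcal L=\mathcal O(\sigma_1,\sigma_2)$. The sections of $\mathcal K\otimes\mathcal L$ are the polynomials with exponents in $[\mathbf n]$. The relation annihilates them and is nonzero at every point of $E$, so the first theorem applies. We have $c_1(\mathcal F)^2=2\sigma_1\sigma_2>4|E|=4c_2(\mathcal F)$, so the second applies as well.

Write $\mathcal N=\mathcal O(s,t)$ and $\mathcal M=\mathcal O(\sigma_1-s,\sigma_2-t)$. The positivity conditions give $2s<\sigma_1$ and $2t<\sigma_2$. In particular, $\mathcal M$ has no nonzero map to $\mathcal O$. Its map to $\mathcal L\otimes\mathcal I_E$ is therefore nonzero, and gives a section of $\mathcal O(s,t)$ vanishing on $E$. This forces $s,t\geq0$, not both zero.

Finally, $|E|=c_2(\mathcal F)\ge\mathcal M\cdot\mathcal N$ is the first inequality in (11). The second is equivalent to $s(\sigma_2-2t)+t(\sigma_1-2s)>0$. ∎

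**Theorem 4 (All 2D grids).** *For $D=2$, Theorem 2 holds with $\gamma_2=1/8$. Hence Theorem 3 holds with $c_2=1/72$.*

*Proof.* Suppose that a relation has a support $E$ of torsion points with load at most $1/8$. The flat $\mathbb T$ gives $|E|<\sigma_1\sigma_2/8$. Take $s,t$ and the polynomial $f$ from Lemma 6.

By (3), the irreducible factors of $f$ that define flats vanish on at most $(s\sigma_2+t\sigma_1)/8$ points of $E$ in total. Beukers and Smyth [10] proved that a bivariate polynomial with no such factor has at most $22v$ torsion zeros, where $v$ is the area of its Newton polygon. Applying this to the product of the remaining factors, we obtain

$$s\sigma_2+t\sigma_1-2st\le|E|\le\tfrac18(s\sigma_2+t\sigma_1)+22st.$$

Put $\beta=s/\sigma_1+t/\sigma_2\in(0,1)$, so that $st\le\beta^2\sigma_1\sigma_2/4$. The outer inequality gives $7\beta/8\le6\beta^2$, that is, $\beta\ge7/48$. Then

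$$\frac{|E|}{\sigma_1\sigma_2}\ge\beta-\frac{\beta^2}2\ge\frac{623}{4608}>\frac18,$$

a contradiction. ∎

On a coprime grid, only rows and columns remain. A row of $\mathbf S$ corresponds to a fixed $x$, and a column to a fixed $y$.

**Lemma 7.** *In Lemma 6, suppose that $E$ lies on a grid with $\gcd(m_1,m_2)=1$. Then $E$ is contained in a union of $s$ rows and $t$ columns.*

*Proof.* By symmetry, assume that $m_1$ is odd. Some automorphism $\tau$ squares the $m_1$-th roots of unity and fixes the $m_2$-th roots. For a polynomial $g$, put $g^*(x,y)=g^\tau(x^2,y)$, where $\tau$ acts on the coefficients. At a grid point $e$ we have $g^*(e)=\tau(g(e))$. So $g$ and $g^*$ have the same zeros on the grid.

Replace the polynomial of Lemma 6 by a minimal divisor $f$ that still vanishes on $E$. Write $f=a(x)b(y)g(x,y)$, where every irreducible factor of $g$ involves both variables. We must show that $g$ is constant. Suppose that it has bidegree $(s_1,t_1)$ with $s_1,t_1\ge1$.

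We claim that $g$ and $g^*$ are coprime. Otherwise $g_1$ divides $g_2^*$ for some irreducible factors $g_1,g_2$ of $g$. If these are not proportional, every grid zero of $g_1$ is a zero of $g_2$. Then $f/g_1$ vanishes on $E$, contradicting minimality. If they are proportional, comparing degrees shows that $g_1^*/g_1$ is a nonconstant polynomial in $x$. For a root $x_0$ of it, $x-x_0^2$ divides $g_1^\tau$. This is impossible, since $g_1^\tau$ is irreducible and involves $y$.

All common zeros of $f_1=g$ and $f_2=g^*$ are thus isolated. Apply Lemma 2 with

$$g_{i1}=\frac{f_i(x,y')-f_i(x',y')}{x-x'},\qquad g_{i2}=\frac{f_i(x,y)-f_i(x,y')}{y-y'}.$$

The determinant has bidegree at most $(2s_1-1,2t_1-1)$ in $(x',y')$. Polynomials of this bidegree therefore interpolate every function on the common zeros.

Let $R$ be the relation. The function $abR$ is supported on these common zeros, and it is nonzero by the minimality of $f$. However,

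$$\deg a+2s_1-1\le2s-1\le n_1-1,\qquad\deg b+2t_1-1\le n_2-1.$$

So $abR$ annihilates all the interpolating polynomials and must be zero, a contradiction. ∎

**Theorem 5 (Coprime 2D grids).** *In (2), let $\gcd(m_1,m_2)=1$. Suppose that:*

*(i) $\mathbf S$ has fewer than $\sigma_1\sigma_2/4$ nonzero entries;*

*(ii) for $0\le s<\sigma_1/2$ and $0\le t<\sigma_2/2$, not both zero, every union of $s$ rows and $t$ columns holds fewer than $\frac12(s\sigma_2+t\sigma_1)-st$ of them.*

*Then $\mathbf S$ is the unique sparsest solution of (2). Condition (ii) holds, in particular, if every row has at most $\sigma_2/4$ nonzeros and every column has at most $\sigma_1/4$.*

*Proof.* Let $\mathbf S'\neq\mathbf S$ be a solution with no more nonzeros than $\mathbf S$. The support $E$ of the relation $\mathbf S-\mathbf S'$ has $|E|<\sigma_1\sigma_2/2$. The two matrices agree outside $E$. So inside $E$, the matrix $\mathbf S$ has at least as many nonzeros as $\mathbf S'$, and hence at least $|E|/2$. Lemma 7 and (11) contradict (ii). The last assertion follows from the second inequality in (11). ∎

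A support confined to fewer than $\sigma_1/2$ rows and $\sigma_2/2$ columns satisfies (i) and (ii). For these dictionaries, Theorem 5 therefore contains the 2D theorem of [1], and it allows the same number of atoms to be scattered over the whole grid.

## 3. FINDING THE SPARSE SOLUTION

The proof of Theorem 3(a) gives the procedure in Fig. 1. It is the classical matrix pencil form of Prony's method (see [7, 20]). What we add is a counting condition under which it succeeds.

> 1. Put $d_i=\lfloor n_i/2\rfloor$ and form the matrices (9).
> 2. Compute $k=\operatorname{rank}\mathbf H_0$ and select an invertible $k\times k$ submatrix $\hat{\mathbf H}_0$.
> 3. Form $\mathbf M_i=\hat{\mathbf H}_i\hat{\mathbf H}_0^{-1}$ for $1\le i\le D$.
> 4. Diagonalize a combination of the $\mathbf M_i$ with independent Gaussian coefficients. Each eigenvector gives a point $z\in E$, where $z_i$ is its eigenvalue for $\mathbf M_i$.
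> 5. Solve (1) for the amplitudes.

**Fig. 1.** Decomposition by a matrix pencil.

**Theorem 6 (Recovery).** *Assume noiseless data and exact arithmetic. The procedure recovers a nonempty decomposition (1), with probability one over Step 4, in each of these cases:*

*(a) $E$ consists of torsion points and $\lambda_{\mathbf n}(E)\le c_D$.*

*(b) $D=2$, the grid sizes are coprime, and $\mathbf S$ has fewer than $\sigma_1\sigma_2/8$ nonzeros, with at most $\sigma_2/4$ in each row and $\sigma_1/4$ in each column.*

*It uses $O(DN^3)$ arithmetic operations and one eigendecomposition of order $|E|$, whatever the grid size.*

*Proof.* Suppose that the atoms $\varphi_{\mathbf d}(z)$, $z\in E$, are independent. Then (10) holds. The points of $E$ are distinct, so the combination in Step 4 has simple eigenvalues almost surely, and the output is correct.

In case (a), independence was shown in the proof of Theorem 3. In case (b), put $\sigma_i'=d_i+1\ge\sigma_i/2$. A relation for the window $\mathbf d$ supported in $E$ would have fewer than $\sigma'_1\sigma'_2/2$ points. By Lemmas 6 and 7, some $s$ rows and $t$ columns would hold more than

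$$\tfrac12(s\sigma'_2+t\sigma'_1)\ge\tfrac14(s\sigma_2+t\sigma_1)$$

points of $E$, contrary to the hypothesis.

All matrices have at most $N$ rows and columns, which gives the operation count. ∎

## 4. EXAMPLES

**Random supports.** The experiment of [1] draws the support uniformly. On every Fourier grid, such supports have small load.

**Theorem 7.** *Let $E$ be a uniformly random $k$-subset of a grid $\Gamma$ with $m_i\ge n_i$, and let $n=\min_in_i$. If $k\le c_DN/(6\cdot2^D)$, then*

$$\Pr\big[\lambda_{\mathbf n}(E)>c_D\big]\le(2^DN)^{D+1}\,2^{-c_Dn}.$$

*Outside this event, Theorems 3(a) and 6 apply to all amplitudes simultaneously.*

*Proof.* Given a flat with lattice $\Lambda$, replace $\Lambda$ by the integer points of the linear span of $\Lambda\cap([\mathbf n]-[\mathbf n])$. This can only enlarge the flat, and it leaves $r_{\mathbf n}$ unchanged. So at most $(2^DN)^D$ lattices need to be considered in (4).

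Fix one of them, and let $r$ be the rank of its flats. We have $r\ge n$, because some coordinate axis meets the lattice only at 0. The atoms of $\Gamma$ are independent on the window $\mathbf m=(m_1,\dots,m_D)$. By Lemma 1, each of these flats satisfies

$$|C\cap\Gamma|\le r_{\mathbf m}(C)\le r\prod_i\lceil m_i/n_i\rceil\le\alpha|\Gamma|,\qquad\alpha=2^Dr/N.$$

The flats partition $\Gamma$ into parts of relative sizes $\alpha_j\le\alpha$. Put $q=\lfloor c_Dr\rfloor+1$. The probability that some part receives at least $q$ points is at most

$$\binom kq\sum_j\alpha_j^q\le\frac1\alpha\Big(\frac{ek\alpha}{q}\Big)^q\le N\,2^{-c_Dn}.$$

A union bound over the lattices completes the proof. ∎

**A small image.** Take a $40\times50$ image, as in [1], with $m_1=100$ and $m_2=101$. The spark certifies 20 atoms. Theorem 5 certifies every support of up to 522 atoms with at most 12 in each row and 10 in each column. Theorem 6(b) recovers every such decomposition with up to 261 atoms. These numbers are the same on all larger coprime grids.

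**Rational frequencies are essential.** Let $n_1=n_2=n$, and consider the curve $y=(2x-1)/(2-x)$, on which $|x|=1$ implies $|y|=1$. After multiplication by $(2-x)^{n-1}$, all monomials of the window become polynomials in $x$ of degree at most $2n-2$. So any $2n$ points of the curve with real frequencies have dependent atoms.

However, a set $x^ay^b=\text{const}$ meets the curve in at most $|a|+|b|$ points. By (3), its rank is at least $n\min\{n,\max(|a|,|b|)\}$. The load of the $2n$ points is therefore at most $2/n$, even if all translates of flats are allowed in (4). Theorem 2 thus fails for arbitrary real frequencies, although it holds with one constant on all rational grids.

## 5. CONCLUSION

For separable Fourier atoms with rational frequencies, counting points on flats determines rank, linear independence and uniqueness of the sparsest decomposition, up to constants that depend only on the dimension. On coprime 2D grids, row and column bounds give uniqueness below $\mathrm{spark}(\mathbf A)\,\mathrm{spark}(\mathbf B)/4$ atoms.

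These results concern exact data. No noise bound can be uniform in the grid size, since neighbouring atoms become arbitrarily close. We do not know the best constants $c_D$, or whether the factor $1/4$ can be raised on coprime grids.
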